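# Runtime Monitors Without Calibration Data: Dithered Control Under Perception Changes of Bounded Variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robot that depends on learned perception can be protected by a monitor that triggers a fallback. Guarantees for such monitors usually need labeled failures from the deployment distribution, which are missing when the robot is out of distribution. We show that the robot's own random motion can replace these data. The estimate may follow an arbitrary unknown law given the current state, and this law may change over time with total variation $\Lambda$. We assume a reliable first estimate, and bounded disturbances that may depend on the past but not on the current dither.

For translation dynamics in $\mathbb R^n$, we give a controller that corrects its own perception along any route. With probability $1-\delta$, its error is $O(\tau(1+\Lambda+\log(n/\delta)))$ at all times before an alarm, where $\tau$ is the nominal noise level. It raises no false alarms, and it is safe for all time if a fallback is available throughout the resulting corridor. For holding station, we also treat nonlinear systems that satisfy a drift bound and an excitation condition. For scalar translation dynamics, we determine the optimal risk exponent for large margins, up to constant factors. We also show that travel time must eventually grow quadratically with distance, as it does for our controller.

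## I. INTRODUCTION

Learned perception can fail without warning on out-of-distribution (OOD) inputs. Sinha, Schmerling and Pavone [1] showed how to contain such failures. Their controller tolerates bounded estimation errors and keeps ready a fallback that needs no perception. A runtime monitor must then fire no later than the first time the error exceeds the tolerated bound.

Their monitor is calibrated by conformal prediction. A nontrivial certificate at risk $\delta$ needs at least $1/\delta-1$ faulty episodes with ground truth. It holds on average over environments, and it loses a total variation term when the deployment distribution differs from the calibration distribution. We ask what can be guaranteed in one particular environment for which there are no data.

Without some restriction, nothing better than dead reckoning is possible. Suppose a light wind pushes a drone sideways while its position estimate drifts just enough to hide the motion. All measurements then look nominal. This failure, however, requires the perception system to keep changing its answer at a given place, or to happen to be wrong in just the right way at the points that the drone visits. Random motion makes the second possibility unlikely.

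We therefore place no assumption on the accuracy or spatial regularity of perception after the first estimate. We bound only how much its behavior changes over time. Each abrupt change, such as the onset of rain, costs at most one unit of this budget, however severe it is.

**Related Work:** The closest work is [1], which builds on the conformal warning systems of [2]. Later conformal methods handle shifts caused by the robot's own policy [3], [4], but they still need calibration data. Other approaches bound or correct perception errors using ground-truth samples [5], [6]. Our setting does not contain that of [1], which permits history-dependent observations and needs no dither. In exchange for our assumptions, we obtain guarantees for each environment separately, over an infinite horizon, with no labels.

Private excitation is the idea behind physical and dynamic watermarking [7], [8]. The guarantee in [8] is that an undetected distortion has zero asymptotic average power, which does not exclude slow unbounded drift. The finite-sample scheme of [9] switches to a second, secure set of sensors. Khazraei, Pfister and Pajic [10] give conditions under which unrestricted attacks on perception are both harmful and undetectable. Our variation budget limits such attacks.

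Sensor models can also be learned from motion, given a realizable function class [11] or a parametric model [12]. We assume neither. Teach-and-repeat navigation [13] already exploits repeatability in place of accuracy. We borrow three further ideas: testing and correcting an untrusted function by random queries [14], set-membership consistency [15], and von Neumann's device for removing an unknown bias [16].

**Contributions:**

1. For holding station, we bound the probability that a large error ever goes undetected (Theorem 1). This covers nonlinear systems with a drift bound and an excitation condition. It also allows unlimited switching among finitely many perception laws.
2. For translation dynamics and perception of bounded variation, we give a controller whose error bound is independent of both elapsed time and route length, provided that it slows down on long routes (Theorem 2). This is our main result, and it yields an end-to-end guarantee (Corollary 1).
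3. For scalar translation dynamics, we prove lower bounds on risk and on travel time, which match the upper bounds in the ranges stated in §V (Theorems 3 and 4). We also show that the variation budget, the randomization and its privacy are each necessary.

We formulate the problem in §II, treat holding station in §III and travelling in §IV, and give the lower bounds in §V. The proofs of the theorems are in the appendices.

## II. PROBLEM FORMULATION

Throughout, $\|\cdot\|$ is the maximum norm and logarithms are natural. We consider

$$x_{t+1}=f(x_t,u_t,w_t),\qquad y_t=g(x_t),\tag{1}$$

with state $x_t\in\mathbb R^n$, input $u_t$, disturbance $w_t\in\mathcal W$ and a trusted fallback measurement $y_t$. The state need not be observable from $y_t$. Perception supplies an estimate $\hat x_t$ with error $e_t:=x_t-\hat x_t$. For a chosen tolerance $\eta\ge0$, we call the estimate *reliable* if $\|e_t\|\le\eta$.

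**Assumption 1 (Perception).** The estimate $\hat x_0$ is reliable. There is a fixed, unknown sequence of Markov kernels $H_1,H_2,\dots$ such that, given $x_t$ and the past, $\hat x_t\sim H_t(\cdot\mid x_t)$.

We call this sequence the *environment*. The kernels describe the scene, camera and network together. They may be biased, discontinuous and chosen with knowledge of our algorithm.

**Definition 1 (Variation).** The variation of the environment is

$$\Lambda:=\sum_{t\ge1}d_t,\qquad d_t:=\sup_x\mathrm{TV}\big(H_t(\cdot\mid x),H_{t+1}(\cdot\mid x)\big)\le1.$$

The environment has *complexity at most $k$* if either $1+\Lambda\le k$, or the sequence $(H_t)$ takes at most $k$ values.

Gradual drift of a deterministic map $h_t$ can also be covered when $\eta>0$. Adding uniform noise from $[-\eta,\eta]^n$ to its output doubles the tolerance and gives $d_t\le n\sup_x\|h_{t+1}(x)-h_t(x)\|/(2\eta)$.

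**Assumption 2 (Private Randomness).** Let $\mathcal F_t$ be the history containing $x_{0:t}$, $\hat x_{0:t}$, $w_{0:t}$ and the controller's draws before time $t$. The controller's draws at time $t$ are independent of $\mathcal F_t$.

As in the model of [1], the disturbance may thus depend on past states but may not react to the current input.

**Definition 2 (Consistency Monitor).** The alarm time $t_{\rm fail}$ is the first $t$ for which no trajectory $x'_{0:t}$ of (1), under the applied inputs and some disturbances in $\mathcal W$, satisfies $g(x'_i)=y_i$ and $\|x'_i-\hat x_i\|\le\eta$ for all $i\le t$. If there is no such time, $t_{\rm fail}=\infty$.

This monitor has no false alarms. As long as all estimates have been reliable, the true trajectory meets these conditions.

**Definition 3 (Recoverable Set).** A set is recoverable if some fallback policy that uses only $y$ satisfies the state and input constraints forever, from every initial state in that set.

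Such a policy can be obtained by steering into a recovery set [1]. It may involve landing or braking, with dynamics different from those of nominal operation.

Our main result concerns the *translation model* of nominal operation,

$$x_{t+1}=x_t+u_t+w_t,\qquad \|w_t\|\le\epsilon,\qquad \tau:=2(\eta+\epsilon),\tag{2}$$

where $\epsilon>0$.

This model also arises from any controllable linear system $(A,B)$ with $y=Cx$ in which $A$ is the identity on $\ker C$. The linearized quadrotor of [1] is an example. Over a block of $n$ steps, $(A^n-I)x$ is a function of $y$, so the inputs can cancel it and add any desired displacement. Assumption 2 must then hold for whole blocks, as it does for exogenous wind. The constraints must also allow for the motion inside a block.

## III. HOLDING STATION

We first consider a robot that returns regularly to one region. We need to measure how quickly two indistinguishable trajectories can separate.

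**Assumption 3 (Drift Bound).** There are a measurable function $V(x,x')\ge0$ with $V(x,x)=0$, and constants $\beta\ge0$ and $\sigma>0$, such that

- $|V(x,x')-V(x,x'')|\le\beta$ whenever $\|x'-x''\|\le\eta$;
- $|V(f(x,u,w),f(x',u,w'))-V(x,x')|\le\sigma$ for all inputs $u$ and all $w,w'\in\mathcal W$, whenever $g(x)=g(x')$.

Write $V_t:=V(x_t,\hat x_t)$. Next, the controller must randomize the state once every $D$ steps.

**Definition 4 (Excitation).** A controller is $(D,\kappa)$-exciting up to level $R$ if there is a probability measure $\lambda$ such that

$$\mathrm{Prob}(x_{t+D}\in B,\ t+D\le t_{\rm fail}\mid\mathcal F_t)\le\kappa\lambda(B)$$

for all measurable $B$, whenever $t$ is a multiple of $D$, $t<t_{\rm fail}$ and $V_t\le R$.

**Theorem 1 (Holding Station).** *Let Assumptions 1–3 hold, and let the environment have complexity at most $k$. For an integer $J\ge1$, put*

$$\gamma:=\beta+\sigma D,\qquad L:=\lfloor\gamma/(\sigma D)\rfloor,\qquad R:=(8J+10)\gamma.$$

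*If the controller is $(D,\kappa)$-exciting up to level $R$, then*

$$\mathrm{Prob}(\exists\, t<t_{\rm fail}:\ V_t>R)\le(k\kappa/J)^{JL}.$$

*Proof:* See Appendix A.

An undetected error must climb through every intermediate level, and each level must be produced by a sizable share of the states in the region. The region is too small to provide such a share for every level.

For model (2), take $V=\|x-x'\|$, $\beta=\eta$, $\sigma=2\epsilon$, and

$$u_t=\zeta_{t+1}-\hat x_t,\qquad \zeta_{t+1}\sim\mathrm{Unif}[-r,r]^n.\tag{3}$$

Then $x_{t+1}=\zeta_{t+1}+e_t+w_t$. With $\lambda$ uniform on the cube of half-width $r+R+\epsilon$, Definition 4 holds for $D=1$ and $\kappa=(1+(R+\epsilon)/r)^n$.

The same construction applies to $x_{t+1}=\phi(x_t)+u_t+w_t$ when $\phi$ is $K$-bi-Lipschitz. Take $V=\log(1+\|x-x'\|/\tau)$, $\beta=\log2$, $\sigma=\log(K+1)$ and $u_t=\zeta_{t+1}-\phi(\hat x_t)$. The choice $r=n(K\tau\exp(R)+\epsilon)$ gives $\kappa\le3$.

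## IV. TRAVELLING WITH SELF-CALIBRATION

A travelling robot faces a new danger. Perception can be consistent near every point and still be warped, so that its error grows with distance. We now measure and remove this warp for model (2).

### A. The Controller

The robot observes the residual

$$\rho_{t+1}:=\hat x_{t+1}-\hat x_t-u_t=(e_t+w_t)-e_{t+1}.$$

Suppose a fair coin decides which of two waypoints it visits next. The term $e_t+w_t$ does not depend on the coin. Correlating $\rho_{t+1}$ with the coin therefore estimates the difference between the errors at the two waypoints.

These differences need not telescope along a route. The disturbance influences where the robot lands, so it can make one waypoint show different mean errors on its two adjacent edges. The resulting bias can accumulate linearly.

We remove this bias in two steps. First, we accept a sample only if the *perceived* position lies well inside the dither cube. Because the dither has a flat density, the law of such a sample does not depend on small shifts of the cube. Second, acceptance may be more likely at one waypoint than at the other, which would bias the coin. We therefore visit both waypoints in random order and require acceptance at both.

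**Algorithm 1 (Self-Calibrating Traversal).** The input is a dither half-width $r$. Initialize the correction $b=0$ and the waypoint $p_0=\hat x_0$. Switch permanently to the fallback at $t_{\rm fail}$.

A *round* with arms $(p,p')$ starts at an even time $t$ and proceeds as follows.

1. Draw a fair bit $s$. Set the targets $(q_{t+1},q_{t+2})$ to $(p,p')$ if $s=0$, and to $(p',p)$ if $s=1$.
2. At each of the times $i=t,t+1$, draw $\zeta_{i+1}\sim\mathrm{Unif}[-r,r]^n$ and apply $u_i=q_{i+1}+\zeta_{i+1}-\hat x_i$.
3. *Accept* the round if $\|\hat x_i-q_i\|\le r-13\tau$ for both $i=t+1$ and $i=t+2$.

At waypoint $p_{j-1}$, a planner chooses between two actions, using any past observations.

- **Hover.** Run one round with arms $(p_{j-1},p_{j-1})$, leaving $b$ unchanged.
- **Move.** Choose $p_j$ and an integer $N_j\ge1$. Run rounds with arms $(p_{j-1},p_j)$ until $N_j$ are accepted. After each accepted round, add $2(1-2s)\rho_{t+1}/N_j$ to $b$. The current waypoint then becomes $p_j$.

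Let $b_t$ be the correction at time $t$.

**Theorem 2 (Self-Calibration).** *Consider model (2) under Assumptions 1 and 2, with variation at most $\Lambda$. Run Algorithm 1 with $r\ge56n\tau$, and suppose that the planner always keeps $\sum_j1/N_j\le S$. For $\delta\in(0,1)$, put*

$$R:=200\,\tau\Big(\Lambda+\log\frac4\delta+\sqrt{S\log\frac{4n}\delta}\,\Big).\tag{4}$$

*Then*

$$\mathrm{Prob}\big(\|x_t-\hat x_t-b_t\|\le R\ \ \forall\, t<t_{\rm fail}\big)\ge1-\delta.$$

*Moreover, given the past, each round is accepted or ends in an alarm with probability at least $1/2$.*

*Proof:* See Appendix B.

The required dither does not depend on $\Lambda$, $\delta$ or the route. Hovering adds nothing to $S$. The choice $N_j=j^2$ gives $S\le2$ even on an infinite route.

The proof uses only one property of the monitor: it alarms when $\|\rho_t\|>2\eta+\epsilon$. Theorem 2 therefore also holds with this simple test as the monitor. In that version, perception whose error changes by at most $2\eta$ per step never causes an alarm. The robot then completes its route, however large the raw error becomes.

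### B. End-to-End Safety

**Corollary 1 (End-to-End Guarantee).** *In the setting of Theorem 2, let $z_0=\hat x_0,z_1,\dots$ be a route with $\|z_j-z_{j-1}\|\le h$. Suppose that each cube of half-width $r+R+5\tau$ around a point $z_j$ is recoverable, and that inputs of norm at most $2h+2r+5\tau$ are admissible. Choose $p_j=z_j-b$, using the current correction. At an alarm, use the fallback for the cube of the last target. Then, with probability at least $1-\delta$, the constraints hold for all $t\ge0$.*

*Proof:* Before the alarm, $\|\rho_t\|\le\tau$, so $b$ changes by at most $2\tau$ on each edge. Suppose that $t<t_{\rm fail}$ and $q_{t+1}=p_j$. Let $b^{(j)}$ be the correction when $p_j$ was chosen. Then

$$x_{t+1}-z_j=\zeta_{t+1}+(e_t-b_t)+(b_t-b^{(j)})+w_t.$$

On the event of Theorem 2, the norm of this vector is at most $r+R+4\tau+\epsilon$. The state thus lies in a known recoverable cube up to and including the alarm time. The input bound follows from $\hat x_t=q_t+\zeta_t+\rho_t$ and $\|q_{t+1}-q_t\|\le2(h+2\tau)$. ∎

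Now consider a route with $\ell$ edges and a prescribed error bound $R\ge400\tau(\Lambda+\log(4/\delta))$. By (4), it suffices to take

$$N_j=N:=\big\lceil\ell\,(400\tau/R)^2\log(4n/\delta)\big\rceil.$$

The last assertion of Theorem 2 and Hoeffding's inequality show that, with probability $1-\delta$, the robot finishes or alarms within $8N\ell+16\log(1/\delta)+2$ steps. This number is

$$O\Big(\ell+\big(\tau\ell/R\big)^2\log(4n/\delta)+\log(1/\delta)\Big).\tag{5}$$

Dead reckoning guarantees an error of $R$ for only about $R/\epsilon$ steps. At a constant-factor slowdown, Algorithm 1 covers on the order of $(R/\tau)^2/\log(4n/\delta)$ edges, unless it detects a fault.

## V. LOWER BOUNDS

In this section we use model (2) with $n=1$, $x_0=\hat x_0=0$ and no fallback measurement. A controller may be randomized and may use any monitor.

### A. Risk and Margin

We must exclude controllers that simply alarm at once. Call a controller *live at margin $X$* if, with probability at least $1/2$, it never alarms and keeps $|x_t|\le X$. We require this for every fixed sequence of reliable errors and for disturbances in $[-\epsilon,\epsilon]$, however they are generated.

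The *risk* is $\mathrm{Prob}(\exists\, t\le t_{\rm fail}:|x_t|>X)$. For an integer $k\ge1$, let $\delta^*(X,k)$ be the infimum over live controllers of the worst risk under Assumptions 1 and 2, among environments of complexity at most $k$.

**Theorem 3 (Optimal Risk).** *Put $\bar\eta:=\max(\eta,\epsilon)$.*

1. *For all $X>0$,*
$$\delta^*(X,k)\ge\frac12\left\lceil\frac{2X/\bar\eta+2}{k}\right\rceil^{-(2X/\epsilon+1)},$$
*and an environment with $\Lambda\le k-1$ witnesses this bound. For $X\ge320k\tau$, with absolute implied constants,*
$$\log\frac1{\delta^*(X,k)}=\Theta\Big(\frac X\epsilon\log\frac X{k\tau}\Big).$$
2. *For every $X$, each deterministic live controller has risk $1$ in some environment with $\Lambda=0$.*
3. *If $w_t$ may depend on $u_t$, then for every $X$, each live controller has risk at least $1/2$ in some environment with $\Lambda=0$.*

*Proof:* See Appendix C.

By part 1, a risk below $1/2$ requires $X>(k-2)\tau/8$. The term $\tau\Lambda$ in (4) is therefore necessary. When $\eta\le\epsilon$, the term $\tau\log(1/\delta)$ is necessary up to a factor $\log\log(1/\delta)$.

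### B. Travel Time

Let $|u_t|\le v$. The robot must reach the point $\ell v$ and declare its arrival.

**Theorem 4 (Travel Time).** *Let $v\ge\epsilon$, $\ell\ge10X/\epsilon$ and $\delta<1/4$. Suppose that a controller has the following two properties for all disturbances satisfying Assumption 2.*

- *With exact perception, with probability at least $1-\delta$, it declares arrival by time $T$ at a state within $X$ of $\ell v$.*
- *In every environment with $\Lambda=0$, it declares arrival farther than $X$ from $\ell v$ with probability at most $\delta$.*

*Then*

$$T\ge\frac1{180}\Big(\frac{\epsilon\ell}X\Big)^2\log\frac1{4\delta}.$$

*Proof:* See Appendix D.

The speed limit also gives $T\ge0.9\ell$. For the upper bound, apply Corollary 1 and (5) with risk $\delta/2$, $h=v/4$, $r=56\tau$, $R=X/2$ and one final hover round. It follows that the optimal travel time is

$$\Theta\big(\ell+(\epsilon\ell/X)^2\log(1/\delta)\big).$$

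This holds when $\eta\le\epsilon$, $\delta\le1/8$, $\ell\ge10X/\epsilon$, $v\ge C_0\epsilon$ and $X\ge C_0\epsilon(\Lambda+\log(1/\delta))$, for an absolute constant $C_0$. In this range, tolerating variation $\Lambda$ costs only a constant factor in time compared with an unchanging environment.

## VI. CONCLUSION

With private dither and a reliable first estimate, a bound on how much perception changes can take the place of calibration data. In the scalar translation model, the cost is a margin linear in the variation, and a travel time that is eventually quadratic in the distance.

The results have limits. Theorem 2 does not cover unknown heading, so it does not apply to the aircraft example of [1]. Errors in actuator gain violate Assumption 2. A scene that never stops changing may have infinite variation. Our constants are large, and we report no experiments. A natural next step is to extend Algorithm 1 to rigid-body motion.

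## REFERENCES

[1] R. Sinha, E. Schmerling, M. Pavone, "Closing the loop on runtime monitors with fallback-safe MPC," IEEE CDC, 2023. arXiv:2309.08603.

[2] R. Luo et al., "Sample-efficient safety assurances using conformal prediction," WAFR, 2022.

[3] O. Mirzaeedodangeh, E. Shekhtman, N. Matni, L. Lindemann, "Safe planning in interactive environments via iterative policy updates and adversarially robust conformal prediction," arXiv:2511.10586.

[4] D. Prinster et al., "Conformal policy control," arXiv:2603.02196.

[5] S. Dean, N. Matni, B. Recht, V. Ye, "Robust guarantees for perception-based control," L4DC, 2020.

[6] Y. Miao, H. Darir, S. Mitra, "Correcting learning-based perception for safety," arXiv:2609.22108.

[7] Y. Mo, B. Sinopoli, "Secure control against replay attacks," Allerton Conference, 2009.

[8] B. Satchidanandan, P. R. Kumar, "Dynamic watermarking: Active defense of networked cyber-physical systems," Proc. IEEE, 2017.

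[9] P. Hespanhol, M. Porter, R. Vasudevan, A. Aswani, "Sensor switching control under attacks detectable by finite sample dynamic watermarking tests," IEEE Trans. Automatic Control, 2021.

[10] A. Khazraei, H. Pfister, M. Pajic, "Attacks on perception-based control systems: Modeling and fundamental limits," arXiv:2206.07150.

[11] Z. Mhammedi et al., "Learning the linear quadratic regulator from nonlinear observations," NeurIPS, 2020.

[12] Y. Bagla, "Anchor-free hidden-target seeking via certified self-calibration under correlated odometry," arXiv:2609.27905.

[13] P. Furgale, T. Barfoot, "Visual teach and repeat for long-range rover autonomy," J. Field Robotics, 2010.

[14] M. Blum, M. Luby, R. Rubinfeld, "Self-testing/correcting with applications to numerical problems," J. Computer and System Sciences, 1993.

[15] F. Schweppe, "Recursive state estimation: Unknown but bounded errors and system inputs," IEEE Trans. Automatic Control, 1968.

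[16] J. von Neumann, "Various techniques used in connection with random digits," NBS Applied Mathematics Series, 1951.

[17] S. Howard, A. Ramdas, J. McAuliffe, J. Sekhon, "Time-uniform Chernoff bounds via nonnegative supermartingales," Probability Surveys, 2020.

## APPENDIX A: PROOF OF THEOREM 1

Let $i\le t<t_{\rm fail}$. Apply Assumption 3 to the true trajectory and a consistent trajectory from Definition 2. This gives

$$|V_t-V_i|\le2\beta+\sigma(t-i).\tag{6}$$

Also, $V_0\le\beta$.

Call the multiples of $D$ *probe times*. For $1\le j\le J+1$, let $T_j$ be the first probe time $t<t_{\rm fail}$ with $V_t>8j\gamma$, or $\infty$ if there is none. If $T_j$ is finite, then (6) gives $V_{T_j}\le(8j+2)\gamma$.

Since $2\beta+\sigma DL\le3\gamma$, each of the next $L$ probe times $t$ either is at or after the alarm, or satisfies

$$V_t\in\mathcal I_j:=\big((8j-3)\gamma,\ (8j+5)\gamma\big].$$

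These intervals are disjoint. For $j\le J$, the interval $\mathcal I_j$ lies below both $R$ and $8(j+1)\gamma$. Thus $T_{j+1}<\infty$ requires all $L$ of these probes to precede the alarm and land in $\mathcal I_j$.

Put $B_j(x):=\{\hat x:V(x,\hat x)\in\mathcal I_j\}$ and

$$\alpha_j:=\kappa\int\sup_tH_t(B_j(x)\mid x)\,\lambda(dx).$$

By Definition 4 and Assumption 1, each of the $L$ probes succeeds with conditional probability at most $\alpha_j$, given the history at the previous probe. Hence

$$\mathrm{Prob}(T_{J+1}<\infty)\le\prod_{j=1}^J\alpha_j^L.$$

We claim that $\sum_j\sup_tH_t(B_j(x)\mid x)\le k$ for each $x$. If there are at most $k$ kernels, this follows because the sets $B_j(x)$ are disjoint. Otherwise, suppressing $x$,

$$\sum_j\sup_tH_t(B_j)\le\sum_jH_1(B_j)+\sum_t\sum_j\big(H_{t+1}(B_j)-H_t(B_j)\big)_+\le1+\Lambda\le k.$$

So $\sum_j\alpha_j\le k\kappa$. The inequality of arithmetic and geometric means now bounds the product by $(k\kappa/J)^{JL}$.

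Finally, suppose that $V_t>R$ for some $t<t_{\rm fail}$. By (6), the last probe time $i\le t$ has $V_i>R-2\gamma=8(J+1)\gamma$. Therefore $T_{J+1}<\infty$. ∎

## APPENDIX B: PROOF OF THEOREM 2

We use two standard facts (see [17]). Hoeffding's lemma says that a centered variable $Z$ confined to an interval of length $l$ satisfies $\mathbb E\exp(\theta Z)\le\exp(\theta^2l^2/8)$. Ville's inequality says that a nonnegative supermartingale starting at $1$ ever reaches $a$ with probability at most $1/a$.

Put $c_t:=e_t+w_t$, which is $\mathcal F_t$-measurable. Under Algorithm 1,

$$x_{t+1}=q_{t+1}+c_t+\zeta_{t+1},\qquad\rho_{t+1}=c_t-e_{t+1},\qquad\hat x_{t+1}-q_{t+1}=\zeta_{t+1}+\rho_{t+1}.\tag{7}$$

If $t+1<t_{\rm fail}$, then $\|\rho_{t+1}\|\le2\eta+\epsilon$, and so

$$\|e_{t+1}-c_t\|\le\tau,\qquad\|c_{t+1}-c_t\|\le\tau.\tag{8}$$

Each dither satisfies $\|\zeta\|\le r-14\tau$ with probability at least $1-14n\tau/r\ge3/4$. If both dithers of a round satisfy this and there is no alarm, then the round is accepted, by (7). Since $9/16\ge1/2$, this proves the last assertion of the theorem.

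We name each round by its starting time $t<t_{\rm fail}$. If the alarm occurs at $t+1$, we complete the round fictitiously with any admissible disturbance. This changes nothing before the alarm. We identify arms by waypoint index, so a place that is revisited later counts as a new arm.

Let $P^i_{p,c}$ be the law of $(x,\hat x)$ when $x$ is uniform on $p+c+[-r,r]^n$ and $\hat x\sim H_i(\cdot\mid x)$. Write $e=x-\hat x$. Comparing the two cubes, and then the two kernels, gives

$$\mathrm{TV}\big(P^i_{p,c},P^{i'}_{p,c'}\big)\le\frac{n\|c-c'\|}{2r}+\sum_{l=i}^{i'-1}d_l\qquad(i\le i').\tag{9}$$

### Step 1: Few rounds are unsettled

Set $d_0=0$, and define the *epoch* of time $t$ as $\lfloor8\sum_{i<t}d_i\rfloor$. Call round $t$ *settled* if both of the following hold.

- (a) Times $t$ and $t+2$ have the same epoch.
- (b) For both arms $p$, we have $P^{t+1}_{p,c_t}(\|e-c_t\|\le\tau)\ge3/4$.

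This property is $\mathcal F_t$-measurable. Condition (a) fails in at most $8\Lambda$ rounds.

If (b) fails, the offending arm is the first target with probability at least $1/2$. By (8), the alarm then occurs at $t+1$ with probability at least $1/8$, given $\mathcal F_t$. Put $m:=\lceil8\log(2/\delta)\rceil$. More than $m$ rounds violate (b) with probability at most $(7/8)^m\le\delta/2$. Outside this event, the total number $U$ of unsettled rounds satisfies

$$U\le8\Lambda+m.\tag{10}$$

### Step 2: The error cannot drift at one waypoint

A *stretch* is a maximal sequence of consecutive settled rounds. By (a), it lies within one epoch. Within a stretch, the rounds that have arm $j$ are consecutive. Let $t_0$ be the first of them, and put $\mu_j:=c_{t_0}$. We claim that every round $t$ of the stretch with arm $j$ satisfies

$$\|c_t-\mu_j\|\le2\tau.\tag{11}$$

We use induction on $t$. By (8) and the claim for the previous round, $\|c_t-\mu_j\|\le4\tau$. By (9), the laws $P^{t_0+1}_{p_j,\mu_j}$ and $P^{t+1}_{p_j,c_t}$ are then within $1/28+1/8<1/2$ in total variation.

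Under the second law, (b) at time $t_0$ therefore gives the event $\{\|e-\mu_j\|\le\tau\}$ probability greater than $1/4$. By (b) at time $t$, the event $\{\|e-c_t\|\le\tau\}$ has probability at least $3/4$. The two events intersect, which proves (11).

### Step 3: Accepted samples do not depend on the shift

Within a stretch, define

$$E_j:=\{(x,\hat x):\ \|\hat x-p_j\|\le r-13\tau,\ \|e-\mu_j\|\le4\tau\}.$$

If $\|c-\mu_j\|\le9\tau$, then every point of $E_j$ satisfies $\|x-p_j-c\|\le r$. The restriction of $P^i_{p_j,c}$ to $E_j$ is therefore

$$(2r)^{-n}\,\mathbf 1_{E_j}\,dx\,H_i(d\hat x\mid x),\tag{12}$$

**which does not depend on $c$.** Let $\pi^i_j$ be the mass of this measure. When the mass is positive, let $a^i_j$ be the mean of $e$ under the normalized measure.

For a round $t$ of the stretch with arm $j$, we have

$$\pi_j^{t+1}\ge\tfrac12,\qquad|\pi_j^{t+2}-\pi_j^{t+1}|\le d_{t+1}<\tfrac18,\qquad\|a_j^{t+1}-c_t\|\le6\tau.\tag{13}$$

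For the first bound, the events $\{\|e-c_t\|\le\tau\}$ and $\{\|\zeta\|\le r-14\tau\}$ each have probability at least $3/4$ under $P^{t+1}_{p_j,c_t}$. By (7) and (11), their intersection lies in $E_j$. The second bound follows from (9) and (a). The third follows from (11) and the definition of $E_j$.

If $j$ is also an arm of round $t+2$ of the stretch, then

$$\|a_j^{t+3}-a_j^{t+1}\|\le16\tau(d_{t+1}+d_{t+2}).\tag{14}$$

To see this, let $P,P'$ be laws with $P(E)\ge P'(E)>0$. For every $B\subseteq E$, we have $P(B\mid E)-P'(B\mid E)\le(P(B)-P'(B))/P(E)$. Conditioning on $E_j$ thus at most doubles the total variation distance in (9). On $E_j$, each coordinate of $e$ ranges over an interval of length $8\tau$, and (14) follows.

### Step 4: The correction is nearly unbiased

Consider a settled round $t$ of a move, with arms $j-1$ and $j$. Let $I_t$ indicate that both $(x_{t+1},\hat x_{t+1})$ and $(x_{t+2},\hat x_{t+2})$ lie in the sets $E$ of their respective targets. If $t+2<t_{\rm fail}$, then (8) and (11) make the conditions on $e$ automatic. In that case, $I_t$ is exactly the indicator of acceptance.

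By (11), $\|\mu_j-\mu_{j-1}\|\le4\tau$. If the first pair lies in its set, then $c_{t+1}$ is within $\epsilon+4\tau+4\tau\le9\tau$ of the value $\mu$ of the other arm. Hence (12) applies to the second step, whatever the first pair and $w_{t+1}$ are. Given $\mathcal F_t$, it follows that

$$\mathrm{Prob}(I_t=1,s=0)=\tfrac12\pi_{j-1}^{t+1}\pi_j^{t+2},\qquad\mathrm{Prob}(I_t=1,s=1)=\tfrac12\pi_j^{t+1}\pi_{j-1}^{t+2}.$$

It also follows that the conditional means of $e_{t+1}$ on these two events are $a_{j-1}^{t+1}$ and $a_j^{t+1}$.

By (13), both ratios $\pi^{t+2}/\pi^{t+1}$ lie in $[1-2d_{t+1},1+2d_{t+1}]$. So $\mathrm{Prob}(s=0\mid\mathcal F_t,I_t=1)=(1+\chi)/2$ for some $\chi$ with $|\chi|\le2d_{t+1}$.

Put $Y_t:=2(1-2s)\rho_{t+1}$ and $\bar Y_t:=\mathbb E[Y_t\mid\mathcal F_t,I_t=1]$. Then

$$\bar Y_t=(1+\chi)(c_t-a_{j-1}^{t+1})-(1-\chi)(c_t-a_j^{t+1}).$$

Together with (13), this gives

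$$\big\|\bar Y_t-(a_j^{t+1}-a_{j-1}^{t+1})\big\|\le24\tau d_{t+1}.\tag{15}$$

For even $t$, define

$$M_t:=\sum_iI_i(Y_i-\bar Y_i)/N_{j(i)},\qquad Q_t:=\sum_iI_i/N_{j(i)}^2.$$

The sums run over the settled rounds $i<t$ that belong to moves, and $j(i)$ is the edge of round $i$.

On $\{I_i=1\}$, we have $\|Y_i\|\le12\tau$. By Hoeffding's lemma, applied conditionally on this event, the process

$$\exp\big(\theta M_t^{(l)}-72\theta^2\tau^2Q_t\big)$$

is a supermartingale for each coordinate $l$ and each real $\theta$.

Before the alarm, edge $j$ has at most $N_j$ accepted rounds, so $Q_t\le S$. For $S>0$, apply Ville's inequality to each coordinate with $\theta=\pm\sqrt{\log(4n/\delta)/(72\tau^2S)}$. With probability at least $1-\delta/2$,

$$\|M_t\|\le17\tau\sqrt{S\log(4n/\delta)}\qquad\text{for all even }t<t_{\rm fail}.\tag{16}$$

If $S=0$, there are no moves, and (16) is immediate.

### Step 5: The corrections telescope

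For even $t<t_{\rm fail}$, put $\Delta_t:=c_t-b_t+M_t$. Then $\|\Delta_0\|\le\tau/2$. In an unsettled round, $c$ and $b$ each change by at most $2\tau$, while $M$ is unchanged. So $\Delta$ changes by at most $4\tau$.

In a settled round $t$ on edge $j$, let $\nu$ count the accepted rounds on that edge, and put

$$\bar a:=(1-\nu/N_j)\,a_{j-1}^{t+1}+(\nu/N_j)\,a_j^{t+1}.$$

We evaluate $\bar a$ both at the start and at the end of the round. In a hover round at waypoint $j$, put $\bar a:=a_j^{t+1}$. Three facts hold before the alarm.

- Within a round, the increments of $b-M$ and $\bar a$ differ by at most $24\tau d_{t+1}$. This follows from (15).
- Between consecutive rounds of a stretch, $\bar a$ changes by at most $16\tau(d_{t+1}+d_{t+2})$. This follows from (14). It also holds when edge $j$ ends, because all the weight is then on arm $j$, which the next round shares.
- The distance $\|\bar a-c\|$ is at most $6\tau$ at the start of a round and at most $8\tau$ at its end. This follows from (13) and (8).

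Therefore, over a stretch or an initial part of one, from time $t'$ to time $t''<t_{\rm fail}$,

$$\|\Delta_{t''}-\Delta_{t'}\|\le14\tau+40\tau\sum_{t'<i\le t''}d_i.$$

There are at most $U+1$ stretches, so

$$\|\Delta_t\|\le\tau/2+14\tau(U+1)+4\tau U+40\tau\Lambda.$$

For even $t$, we have $\|e_t-c_t\|\le\tau$. If $t+1<t_{\rm fail}$, then also $\|e_{t+1}-c_t\|\le\tau$ and $b_{t+1}=b_t$. Thus, when (10) and (16) hold, every $t<t_{\rm fail}$ satisfies

$$\|e_t-b_t\|\le18\tau(m+1)+184\tau\Lambda+17\tau\sqrt{S\log(4n/\delta)}.$$

Since $18(m+1)\le144\log(4/\delta)$, the right side is at most $R$. The bounds (10) and (16) hold together with probability at least $1-\delta$. ∎

## APPENDIX C: PROOF OF THEOREM 3

**Part 1, lower bound on the risk.** Let $T:=\lfloor2X/\epsilon\rfloor+1$, and define the offsets $o_t:=\bar\eta\lfloor\epsilon t/\bar\eta\rfloor$ for $t\le T$. They satisfy $|o_t-\epsilon t|\le\eta$ and take at most $2X/\bar\eta+2$ values. Split these values into at most $k$ consecutive groups, each of size at most $G:=\lceil(2X/\bar\eta+2)/k\rceil$.

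Let $H_t$ subtract from the state an offset drawn uniformly from the group containing $o_t$. For $t>T$, put $H_t=H_T$. Then $\Lambda\le k-1$. Take $w_t=\epsilon$ for all $t$.

With probability at least $G^{-T}$, independently of the controller's randomness, the drawn offsets are $o_1,\dots,o_T$. The controller then sees exactly what it would see in a reliable run with no disturbance and with errors $o_t-\epsilon t$. Let $x'_t$ be the state of that run.

By liveness, with probability at least $1/2$, there is no alarm and $x'_T\ge-X$. In that case, $x_T=x'_T+\epsilon T>X$. This proves the lower bound.

**Part 1, upper bound on the risk.** Suppose that $X\ge320k\tau$. Apply Theorem 1 to controller (3), with

$$\gamma=\eta+2\epsilon,\qquad J=\lfloor X/(40\gamma)\rfloor,\qquad r=R+\epsilon,\qquad\kappa=2.$$

Whenever $|e_t|\le R$, we have $|x_{t+1}|\le2(R+\epsilon)\le37J\gamma\le X$. In particular, the controller is live.

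Since $J\ge X/(80\gamma)$, $L\ge\gamma/(4\epsilon)$ and $\gamma\le\tau$, its risk is at most

$$(160k\tau/X)^{X/(320\epsilon)}.$$

On the other hand, $\bar\eta\ge\tau/4$ gives $G\le8X/(k\tau)+3$. The two bounds yield the stated order of $\log(1/\delta^*)$.

**Part 2.** Let $x'_t$ be the trajectory under exact perception and zero disturbance. A deterministic live controller keeps it in $[-X,X]$ and never alarms.

Put $T:=\lfloor4X/\epsilon\rfloor+1$. Choose $w_t\in[\epsilon/2,\epsilon]$ successively, so that the points $x_t:=x'_t+\sum_{i<t}w_i$ are distinct for $0\le t\le T$. Let perception map each $x_t$ to $x'_t$, and let it be exact elsewhere. This map does not change with time. The controller receives the same data in both runs, yet $x_T>X$.

**Part 3.** Keep $T=\lfloor4X/\epsilon\rfloor+1$. Divide each interval $[j\epsilon,(j+1)\epsilon)$, for $j\in\mathbb Z$, into $T+1$ equal half-open pieces, colored $0,\dots,T$ in order. Let perception report $x-i\epsilon/2$ at a point $x$ of color $i$.

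After seeing $u_t$, the disturbance chooses $w_t\in[0,\epsilon)$ so that $x_{t+1}$ has color $t+1$. Then $\hat x_t=x_t-t\epsilon/2$ for $t\le T$. These estimates form a trajectory of (2) with exact perception and with the admissible disturbances $w_t-\epsilon/2$.

By liveness, with probability at least $1/2$, there is no alarm and $\hat x_T\ge-X$. In that case, $x_T>X$. ∎

## APPENDIX D: PROOF OF THEOREM 4

Put $\alpha:=3X/(\ell v)\le0.3$. Let $\psi(w):=\sqrt{2/\epsilon}\cos(\pi w/\epsilon)$ for $|w|\le\epsilon/2$, and let $\psi(w):=0$ elsewhere. Draw $\omega_t$ independently with density $\psi^2$. We compare two environments, both with $\Lambda=0$:

- In environment 0, $\hat x_t=x_t$ and $w_t=\omega_t$.
- In environment 1, $\hat x_t=x_t/(1+\alpha)$ and $w_t=(1+\alpha)\omega_t$.

The increments of $\hat x_t$ are $u_t+\omega_t$ in environment 0 and $u_t/(1+\alpha)+\omega_t$ in environment 1. Given the controller's random seed and the past estimates, the two conditional densities are therefore translates by some $a$ with $|a|\le\alpha v$. Their affinity satisfies

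$$\int\psi(w)\psi(w-a)\,dw=1-\tfrac12\|\psi-\psi(\cdot-a)\|_{L^2}^2\ge1-\tfrac12a^2\|\psi'\|_{L^2}^2\ge1-z,$$

where $\|\psi'\|_{L^2}^2=\pi^2/\epsilon^2$ and $z:=9\pi^2X^2/(2\epsilon^2\ell^2)\le1/2$.

Let $P_0$ and $P_1$ be the laws of the seed and $\hat x_{1:T}$ in the two environments. If a run stops early, extend it with zero inputs. Integrating one step at a time gives

$$\int\sqrt{dP_0\,dP_1}\ge(1-z)^T\ge\exp(-2zT).$$

Let $B$ be the event that arrival is declared by time $T$ with $|\hat x-\ell v|\le X$. The first hypothesis gives $P_0(B)\ge1-\delta$. In environment 1, such a declaration occurs at a true state of at least $(1+\alpha)(\ell v-X)>\ell v+X$. The second hypothesis therefore gives $P_1(B)\le\delta$.

The Cauchy–Schwarz inequality, applied on $B$ and on its complement, bounds the affinity of $P_0$ and $P_1$ by $2\sqrt\delta$. Hence

$$T\ge\frac1{4z}\log\frac1{4\delta}=\frac{\epsilon^2\ell^2}{18\pi^2X^2}\log\frac1{4\delta}.$$

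Since $18\pi^2<180$, the theorem follows. ∎
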